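# LIKELIHOOD INTEGRATION IN PRESOLVED DYNAMIC DISCRETE CHOICE MODELS: POLYNOMIAL TIME BOUNDS AND THEIR LIMITS

Claude

*Autonomous unpublished manuscript*

□ *I study the cost of integrating persistent unobservables out of the likelihood of a dynamic discrete choice model whose dynamic program has been solved in advance. The models have logit shocks. They also have Gaussian random coefficients and autoregressive states that enter utility linearly and do not affect observed transitions. Guarantees are averages over data generated by the model. Let β be the discount factor. If the present value of the unobservables is at most of order $\sqrt{(1-\beta)/\beta}$ divided by a logarithm, their posterior is close to a strongly log-concave density. A sequential Markov chain Monte Carlo sampler then evaluates the likelihood in polynomial time, with no identification or mixing conditions. For independent random coefficients with bounded regressors and standard deviations $O(j^{-2})$, polynomial time holds at every fixed scale and every fixed $\beta<1$. Conversely, suppose noisy parity equations are computationally hard. Then for each $\beta>0$ no polynomial time algorithm exists for a model with $p$ random coefficients, present value $O(\sqrt{\log p})$, and a closed form solution. Under the same conjecture, a common state or mistaken beliefs can make integration hard even when the present value is polynomially small.*

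**Keywords** Bayesian estimation; Computational complexity; Dynamic discrete choice model; Markov chain Monte Carlo.

**JEL Classification** C11; C15; C35; C63.

## 1. INTRODUCTION

A dynamic discrete choice model (DDCM) describes an agent who repeatedly picks one of finitely many alternatives and cares about the consequences. Applications include equipment replacement (Rust, 1987), brand choice (Erdem and Keane, 1996), and careers (Keane and Wolpin, 1997). Likelihood inference faces two computational tasks. A dynamic program (DP) must be solved, and persistent unobservables must be integrated out.

Imai et al. (2009) and Norets (2009) carry out both tasks within a Markov chain Monte Carlo (MCMC) run. Norets (2012) separates them. An artificial neural network (ANN) learns the DP solution before estimation, and MCMC performs the integration. The intended applications are models with random coefficients, serially correlated unobservables, and unobserved states common to all individuals. The first task has since received much attention; see Rawat and Rust (2026), Oguz and Bray (2026), and Chen et al. (2026). This article concerns the second. If the DP solution is available, can the integral be computed in polynomial time?

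For a myopic agent with linear utility the answer is yes, because the posterior of Gaussian unobservables is log-concave. For a forward-looking agent each log choice probability is a difference of two convex functions. The convex parts accumulate with the length of the history, so even small unobservables can destroy log-concavity.

I show that rational expectations limit this accumulation. Up to a linear term, the convex part at one date is $\beta$ times the expected value of the function that is subtracted at the next date. If the data follow the law of motion that the agent believes in, the sum of the convex parts is nearly offset. The results are stated in terms of the *stakes*, a bound on the present value of the unobserved utility in units of the logit shock.

1. Below an explicit threshold on the stakes, the posterior is close to a strongly log-concave density (Theorem 1). MCMC then evaluates the likelihood in time polynomial in the dimension of the unobservables and the length of the history (Theorem 2).
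2. Large random coefficients are allowed at an explicit extra cost. If the regressors are bounded and the standard deviations decay like $j^{-2}$, the total cost is polynomial for every fixed discount factor and scale (Corollary 1).
3. Under a standard conjecture on noisy parity equations, some restriction on the stakes is necessary for every algorithm (Theorem 3). For fixed $\beta>0$ and $p$ random coefficients, the tractable and intractable levels differ by a factor of order $(\log p)^{3/2}$. With a common state or mistaken beliefs, even polynomially small stakes are not enough.

Earlier methods and guarantees cover different situations. Recursive quadrature (Reich, 2018) is designed for unobservables of low dimension. Blevins (2016) applies particle filters to DDCMs. Belloni and Chernozhukov (2009) and Nickl and Wang (2024) obtain polynomial time from asymptotic normality or from a lower bound on local curvature. Ascolani and Zanella (2024) let the number of individuals grow in a fixed hierarchical model. Bandeira et al. (2023) give lower bounds for local MCMC algorithms in nonlinear regression. I know of no earlier polynomial bound for forward-looking models of growing latent dimension that allows the information in the data to be arbitrarily weak or uneven.

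Several ingredients are borrowed. The cancellation above makes the *population* discounted log likelihood concave in linear utility parameters (Ziebart et al., 2010; Zeng et al., 2022). Lemma 2 is a martingale version of the bounds for smooth nonnegative losses in Srebro et al. (2010). Analyzing a posterior through the latent value that generated the data is a familiar device; see El Alaoui et al. (2022). Ma et al. (2019) also compare a target with a convexified one. The new step is a global tangent inequality for the sample log likelihood, whose error grows only polylogarithmically with the length of the history at given stakes, and its conversion into a bound on relative entropy.

Section 2 sets up the model and the sampler. Section 3 proves the positive results. Section 4 constructs the hard instances.

## 2. DDCM AND MCMC

### 2.1. The Model

The econometrician observes a state $x_t$ in an arbitrary measurable space and a choice $d_t$ from a finite set $D$, for $t=1,\dots,T$. The agent also observes $y_t\in\mathbb R^p$. Alternative $d$ pays

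$$u(x_t,d)+\phi(x_t,d)'y_t+\nu_{t,d},$$

where $u$ and $\phi$ are bounded and the $\nu_{t,d}$ are independent centered type I extreme value shocks with unit scale. The states evolve according to

$$x_{t+1}\sim f(\cdot\mid x_t,d_t),\qquad y_1=\mu+\Gamma_1\xi_1,\qquad y_{t+1}=A_{d_t}y_t+\Gamma\xi_{t+1}. \tag{1}$$

Each $\xi_t$ is standard normal in $\mathbb R^p$ and independent of $x_t$ and of the past. The matrices $A_d$ have operator norm at most one. Random coefficients are coordinates of $y_t$ that stay constant. The dependence of $A_d$ on $d$ permits a serially correlated shock that is reset by a choice, as in the bus engine example of Norets (2012).

For $\beta\in[0,1)$, the alternative-specific and integrated value functions are the limits of value iteration on

$$\mathcal V(x,y,d)=u(x,d)+\phi(x,d)'y+\beta E[V(x',y')\mid x,y,d],\qquad V(x,y)=\log\sum_d e^{\mathcal V(x,y,d)}. \tag{2}$$

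The iteration converges because $E|y_t|$ grows at most linearly in $t$. The choice probabilities are $P(d\mid x,y)=\exp\{\mathcal V(x,y,d)-V(x,y)\}$. They depend on the DP only through the differences $F$ of the expected value functions across alternatives. I treat $u$, $\phi$, and $F$ as functions that can be evaluated, and return to ANN approximations of $F$ in Section 3.5.

Let $\xi=(\xi_1,\dots,\xi_T)\in\mathbb R^n$, $n=pT$, and let $\gamma$ be its density. Given the data, each $y_t$ is an affine function of $\xi$. The transitions of $x_t$ factor out of the likelihood. What remains to be computed is

$$\mathcal L=\int e^{\ell(\xi)}\gamma(\xi)\,d\xi,\qquad \ell(\xi)=\sum_{t=1}^T\log P(d_t\mid x_t,y_t(\xi)). \tag{3}$$

The posterior density of $\xi$ is $\pi=e^{\ell}\gamma/\mathcal L$.

To define the stakes, consider a shift $a\in\mathbb R^p$ of the current unobservable. Its largest present value, now or at a later date, is measured by the seminorms

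$$[a]=\sup_{d_0,d_1,\dots}\sum_{k\ge0}\beta^k\sup_x|\phi(x,d_k)'A_{d_{k-1}}\cdots A_{d_0}a|,\qquad \|a\|=\sup_{j\ge0,\;d_1,\dots,d_j}[A_{d_j}\cdots A_{d_1}a].$$

They satisfy

$$|\phi(x,d)'a|+\beta[A_da]\le[a]\le\|a\|,\qquad \|A_da\|\le\|a\|. \tag{4}$$

A shift $h=(h_1,\dots,h_T)$ of $\xi$ moves $y_t$ by $a_t$, where $a_1=\Gamma_1h_1$ and $a_{t+1}=A_{d_t}a_t+\Gamma h_{t+1}$. Let $\|h\|_*$ be the maximum of $\|a_t\|$ over $t\le T$ and over all choice sequences. The **stakes** are $E\|\xi\|_*$, and $R$ denotes any positive upper bound on them. Write $|\cdot|$ for the Euclidean norm. Projecting $\xi$ on $h$ and applying Jensen's inequality gives

$$\|h\|_*\le 2R|h|. \tag{5}$$

With only random coefficients, the stakes equal $E\sup_{x,d}|\phi(x,d)'(y_1-\mu)|/(1-\beta)$. As a second example, take a scalar autoregression with coefficient $\rho\in[0,1]$, standard deviation at most $\sigma$, possible resets to zero, and $|\phi|\le1$. Its stakes are at most $\sigma\sqrt{2\log(2T^2)}/(1-\beta\rho)$.

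Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. TV is total variation distance, KL is relative entropy, and $0<\varepsilon<1/2$.

### 2.2. The Sampler

I use the resample-move scheme of Gilks and Berzuini (2001) and Chopin (2002). Put

$$w_t(\xi)=P(d_t\mid x_t,y_t(\xi)),\qquad \pi_t\propto\gamma w_1\cdots w_t,\qquad L=8T(1+R)^2 .$$

The kernel $K_t$ stays in place with probability $1/2$. Otherwise it makes a random walk Metropolis step for $\pi_t$ with proposal $N(\xi,(2Ln)^{-1}I)$.

Draw $m$ independent particles from $\gamma$. For $t=1,\dots,T$:

1. Record the average $\hat p_t$ of $w_t$ over the particles.
2. Resample $m$ particles independently, with probabilities proportional to $w_t$.
3. Move each particle independently by $k$ steps of $K_t$.

Return $\hat{\mathcal L}=\prod_t\hat p_t$ and the first particle $\hat\xi$. Resampling is conditionally unbiased and $K_t$ preserves $\pi_t$. Induction on $t$ therefore shows that, for every data set and every bounded $g$,

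$$E[\hat{\mathcal L}\,g(\hat\xi)\mid\text{data}]=\mathcal L\int g\,d\pi. \tag{6}$$

## 3. INTEGRATION IN POLYNOMIAL TIME

### 3.1. Curvature of the Value Function

**Lemma 1.** *The functions $V$ and $\mathcal V$ are convex and differentiable in $y$. Along a line $y+\tau a$, their derivatives are bounded by $\|a\|$ and are Lipschitz in $\tau$ with constant $2\|a\|^2$. The remainder*

$$B(x,y;a)=V(x,y+a)-V(x,y)-\nabla_yV(x,y)'a\ \ge 0$$

*satisfies*

$$\big|\sqrt{B(x,y;a)}-\sqrt{B(x,y;\tilde a)}\big|\le\|a-\tilde a\|. \tag{7}$$

*Proof.* Start value iteration at zero. Every iterate is convex and twice differentiable in $y$. I claim that every iterate satisfies

$$|\partial_aV|\le[a],\qquad \partial_a^2V+(\partial_aV)^2\le2\|a\|[a]. \tag{8}$$

Suppose $V$ does, and define $\mathcal V$ by (2). Write $v=\phi(x,d)'a$ and $b=A_da$. Then $\partial_a\mathcal V=v+\beta E\,\partial_bV$, which is at most $[a]$ in absolute value by (4). Moreover,

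$$\begin{aligned}\partial_a^2\mathcal V+(\partial_a\mathcal V)^2&\le v\,(v+2\beta E\,\partial_bV)+\beta E\{\partial_b^2V+(\partial_bV)^2\}\\&\le2|v|[a]+2\beta\|b\|[b]\le2\|a\|[a].\end{aligned}$$

For the next iterate $V^+=\log\sum_de^{\mathcal V}$, the quantities $\partial_aV^+$ and $\partial_a^2V^++(\partial_aV^+)^2$ are averages over $d$ of the same quantities for $\mathcal V$. This proves (8).

Along a line, each iterate is thus convex and $\|a\|$-Lipschitz, and it becomes concave after $\tau^2\|a\|^2$ is subtracted. These properties pass to the limit and give the first two assertions.

Finally, a nonnegative function $g$ on $\mathbb R$ with an $M$-Lipschitz derivative obeys $(g')^2\le2Mg$. Apply this to $g(\tau)=B(x,y;\tilde a+\tau(a-\tilde a))$ with $M=2\|a-\tilde a\|^2$ to obtain (7). □

By Lemma 1 and (5), $\ell$ is $L$-Lipschitz, and both $L|\xi|^2/2+\ell$ and $L|\xi|^2/2-\ell$ are convex.

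### 3.2. Anticipated and Realized Curvature

The next lemma compares a sum of nonnegative functions with the sum of their conditional expectations. Conditional expectations are computed from regular conditional distributions, so they are defined for all $h$ at once.

**Lemma 2.** *Let $(\mathcal F_t)$ be a filtration. For $t\le T$, let $g_t:\mathbb R^n\to[0,\infty)$ be an $\mathcal F_{t+1}$-measurable random function with $g_t(0)=0$ and*

$$\big|\sqrt{g_t(h)}-\sqrt{g_t(\tilde h)}\big|\le\|h-\tilde h\|_*.$$

*Put $G(h)=\sum_tg_t(h)$ and $\bar G(h)=\sum_tE[g_t(h)\mid\mathcal F_t]$. Fix $r>0$ and $\alpha,\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\bar G(h)\le(1+\alpha)G(h)+C\alpha^{-1}R^2r^2\log^2(2T/\delta)\quad\text{for all }|h|\le r. \tag{9}$$

*Proof.* The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) states that the Euclidean ball of radius $r$ has an $\eta$-net in the seminorm $\|\cdot\|_*$ with at most $\exp\{Cr^2(E\|\xi\|_*)^2/\eta^2\}$ points. Take such nets at the scales $\eta_j=2Rr2^{-j}$, for $j=0,\dots,J=\lceil\log_2(2T)\rceil$. The $j$th net has at most $\exp(C4^j)$ points. By (5), the net for $j=0$ can be $\{0\}$.

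Given $h$, let $h^j$ be a nearest point of the $j$th net, and define

$$g_t^j=\Big(\sqrt{g_t(h^j)}-\eta_j\Big)_+^2 .$$

Then $g_t^0=0$ and

$$\sqrt{g_t(h)}-2\eta_j\le\sqrt{g_t^j}\le\sqrt{g_t(h)}.$$

The increment $Z_t^j=g_t^j-g_t^{j-1}$ depends on $h$ only through two net points. It satisfies $(Z_t^j)^2\le64\eta_j^2g_t(h)$.

Write $E_t=E[\,\cdot\mid\mathcal F_t]$. For all real $z$ we have $e^{z-z^2/2}\le1+z+z^2/2$. Hence, as in Bercu and Touati (2008), for any fixed $\lambda>0$ the variable

$$\exp\sum_t\Big\{\lambda(E_tZ^j_t-Z^j_t)-\frac{\lambda^2}{2}\big((Z^j_t)^2+E_t(Z^j_t)^2\big)\Big\}$$

has expectation at most one. Take $\lambda=\alpha/(32J\eta_j^2)$. Apply Markov's inequality and a union bound over $j$ and over pairs of net points. With probability at least $1-\delta$, for all $h$ and $j$,

$$\sum_t(E_tZ_t^j-Z_t^j)\le\frac{\alpha}{J}\{G(h)+\bar G(h)\}+\frac{32J\eta_j^2}{\alpha}\{C4^j+\log(J/\delta)\}.$$

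At the finest scale,

$$0\le g_t(h)-g_t^J\le4\eta_J\sqrt{g_t(h)}\le\alpha g_t(h)+4\eta_J^2/\alpha,$$

and $T\eta_J^2\le R^2r^2$. Summing over the scales gives

$$(1-2\alpha)\bar G(h)\le(1+\alpha)G(h)+C\alpha^{-1}R^2r^2\log^2(2T/\delta).$$

The same argument with $\alpha/6$ in place of $\alpha$ yields (9). □

### 3.3. Approximate Log-Concavity of the Posterior

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose the data are generated by the model of Section 2.1 and*

$$\beta R^2\log^2\!\big(T(1+R)/\varepsilon\big)\le c\,(1-\beta). \tag{10}$$

*Then there is a data-dependent density $\tilde\pi\propto e^{-U}$ such that*

$$U-|\xi|^2/4\ \text{ and }\ L|\xi|^2-U\ \text{ are convex}, \tag{11}$$

*and $E\,\mathrm{KL}(\pi\,\|\,\tilde\pi)\le\varepsilon$.*

*Proof.* Define

$$\mathcal E(\xi,h)=\ell(\xi+h)-\ell(\xi)-\nabla\ell(\xi)'h,\qquad \mathcal D(\xi)=\sup_h\{\mathcal E(\xi,h)-|h|^2/4\}.$$

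I first show that $\mathcal D$ is small at the value of $\xi$ that generated the data. Then I construct $\tilde\pi$.

*Step 1: A tangent inequality.* Let $\xi$ be the true value, and continue the process to date $T+1$. Let $\mathcal F_t$ be generated by the states, the innovations $\xi_s$, and the choices through date $t$. For a shift $h$, compute $a_t$ along the realized choices and put

$$g_t(h)=B(x_{t+1},y_{t+1};A_{d_t}a_t),\qquad H(h)=\sum_{t=1}^TB(x_t,y_t;a_t).$$

By (2), the remainder in the first order expansion of $\mathcal V(x_t,\cdot,d_t)$ around $y_t$, for the shift $a_t$, is $\beta E_tg_t(h)$. This is where the agent's beliefs must agree with the law of the data. Consequently,

$$\mathcal E(\xi,h)=\beta\bar G(h)-H(h). \tag{12}$$

The functions $g_t$ satisfy the conditions of Lemma 2, by (4) and (7).

Inequality (5), applied to a vector with one nonzero block, gives $\|\Gamma h_{t+1}\|\le2R|h_{t+1}|$. So (7) implies

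$$\sqrt{g_t(h)}\le\sqrt{B(x_{t+1},y_{t+1};a_{t+1})}+2R|h_{t+1}|\quad(t<T),\qquad \sqrt{g_T(h)}\le2R|h|.$$

It follows that $G(h)\le(1+\alpha)H(h)+12R^2|h|^2/\alpha$. Choose $\alpha=(1-\beta)/3$, so that $\beta(1+\alpha)^2\le1$. By (9) and (12), with probability at least $1-\delta'$,

$$\mathcal E(\xi,h)\le\frac{C\beta}{1-\beta}R^2r^2\log^2(2T/\delta')\quad\text{for all }|h|\le r. \tag{13}$$

Let $\delta=\varepsilon/(15L^3)$. Apply (13) at each radius $r=2^i\delta<16L$, $i\ge1$, with $\delta'=\delta/\log_2(16L/\delta)$. Suppose $c$ in (10) is small enough. Then, with probability at least $1-\delta$, we have $\mathcal E(\xi,h)\le|h|^2/4$ whenever $\delta<|h|<8L$.

For all data, $\mathcal E(\xi,h)\le\min\{L|h|^2,\,2L|h|\}$. This bound handles the remaining $h$ and also shows that $\mathcal D\le4L^2$. Therefore

$$E\,\mathcal D(\xi)\le L\delta^2+4L^2\delta\le5L^2\delta.$$

The conditional law of the true $\xi$ given the data is $\pi$. Hence

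$$E\int\mathcal D\,d\pi\le5L^2\delta. \tag{14}$$

*Step 2: Convexification.* Fix the data and define

$$\tilde\ell(\xi)=\sup_Z E\{\ell(\xi+Z)-|Z|^2/4\},$$

where $Z$ ranges over finitely supported random vectors with mean zero. Since $E\,\nabla\ell(\xi)'Z=0$,

$$0\le\tilde\ell-\ell\le\mathcal D .$$

The function $\tilde\ell-|\xi|^2/4$ is the concave envelope of $\ell-|\xi|^2/4$. The function $\tilde\ell+L|\xi|^2/2$ is a supremum of convex functions. Thus $\tilde\ell$ has a Lipschitz gradient, and $U=|\xi|^2/2-\tilde\ell$ satisfies (11).

The nonnegative function $\tilde\ell-\ell$ becomes concave after $(L+1/2)|\xi|^2/2$ is subtracted. Minimizing the resulting quadratic upper bound gives

$$|\nabla\tilde\ell-\nabla\ell|^2\le(2L+1)(\tilde\ell-\ell)\le3L\,\mathcal D.$$

The logarithmic Sobolev inequality (Bakry and Émery, 1985; Bobkov and Ledoux, 2000) states that if $\tilde\pi\propto e^{-U}$ and $U-\kappa|\xi|^2/2$ is convex, then

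$$\mathrm{KL}(\pi\|\tilde\pi)\le\frac1{2\kappa}\int|\nabla\log(\pi/\tilde\pi)|^2d\pi.$$

Here $\kappa=1/2$, so $\mathrm{KL}(\pi\|\tilde\pi)\le3L\int\mathcal D\,d\pi$. Together with (14), this gives $E\,\mathrm{KL}(\pi\|\tilde\pi)\le15L^3\delta=\varepsilon$. □

The dimension $p$ enters (10) only through the stakes. The density $\tilde\pi$ is used only in the analysis, and the sampler never computes it.

### 3.4. Running Time

**Lemma 3.** *Let $\pi$ and $\tilde\pi\propto e^{-U}$ be positive densities on $\mathbb R^n$, where $U$ satisfies (11), and let $\tau=\mathrm{TV}(\pi,\tilde\pi)$. Let $K$ be the kernel of Section 2.2 with target $\pi$. If $0<\eta<1$ and $k\ge C(Ln/\eta)^3$, then*

$$\int\mathrm{TV}(K^k(\xi,\cdot),\pi)\,\pi(d\xi)\le\eta+5k\tau .$$

*Proof.* Consider first the kernel $\tilde K$ with target $\tilde\pi$. Theorem 1 of Andrieu et al. (2024) concerns a $\kappa$-strongly convex $C^2$ potential with an $M$-Lipschitz gradient. It shows that random walk Metropolis with proposal covariance $(Mn)^{-1}I$ has spectral gap at least $c\kappa/(Mn)$. The gap inequality for bounded test functions is preserved under $L_1$ limits of the target, so mollification removes the $C^2$ requirement. Thus $\tilde K$ has gap at least $c/(Ln)$.

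For a proposed increment $z$, we have $U(\xi+z)-U(\xi)\le\nabla U(\xi)'z+L|z|^2$. By symmetry and Jensen's inequality, a proposal is accepted with probability at least $e^{-1/2}/2>1/4$. The chain therefore leaves any state $\xi$ with probability at least $1/8$ per step.

Just after the first move, the density of the chain is at most $M(\xi)\tilde\pi$, where $M(\xi)$ is four times the maximum of the proposal density, divided by $\tilde\pi(\xi)$. After $j$ more steps, the distance to $\tilde\pi$ is at most $\sqrt{M(\xi)}\,e^{-cj/(Ln)}$.

Strong log-concavity bounds the covariance of $\tilde\pi$ by $2I$, so its differential entropy is at most $Cn$. Hence $\int\log M\,d\tilde\pi\le Cn\log(Ln)$. Since $M\ge1$, Markov's inequality gives $\log M\le Cn\log(Ln)/\eta$ outside a set of $\tilde\pi$-probability $\eta/3$. For the stated $k$ it follows that

$$\int\mathrm{TV}(\tilde K^k(\xi,\cdot),\tilde\pi)\,\tilde\pi(d\xi)\le\eta.$$

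Now let $a$ and $\tilde a$ be the acceptance probabilities for the two targets. Because $\pi(\xi)a(\xi,\xi')=\min\{\pi(\xi),\pi(\xi')\}$,

$$\tilde\pi(\xi)\,|a-\tilde a|(\xi,\xi')\le2|\pi-\tilde\pi|(\xi)+|\pi-\tilde\pi|(\xi').$$

Start both chains at the same draw from $\tilde\pi$ and use common random numbers. The $\tilde K$ chain is stationary, so the chains first separate at any given step with probability at most $3\tau$. Changing the initial law and the target from $\tilde\pi$ to $\pi$ adds at most $2\tau$. □

Large random coefficients can be accommodated by conditioning on a noisy version of them. Let $S$ be a symmetric $p\times p$ matrix with eigenvalues in $(0,1]$, and write

$$\xi_1=(I-S^2)^{1/2}\zeta+S\xi_1^\circ,$$

where $\zeta$ and $\xi_1^\circ$ are independent standard normal vectors. Given $\zeta$, the model has the form (1) with a shifted mean and with $\Gamma_1S$ in place of $\Gamma_1$. The DP is unchanged.

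The full algorithm draws $M$ independent standard normal values of $\zeta$ and runs the sampler of Section 2.2 for each. It returns the average of the $M$ likelihood estimates. It also selects one run with probability proportional to its estimate, and returns the value of $\xi$ implied by that run. Identity (6) continues to hold.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose the data are generated by the model of Section 2.1. Let $R$ bound the stakes computed with $\Gamma_1S$ in place of $\Gamma_1$, and assume*

$$\beta R^2\log^2\!\big(pT|D|(1+R)/\varepsilon\big)\le c\,(1-\beta). \tag{15}$$

*Then $m$, $k$, and $M$ can be chosen so that*

$$E\,|\hat{\mathcal L}/\mathcal L-1|\le\varepsilon,\qquad E\,\mathrm{TV}\big(\mathrm{law}(\hat\xi\mid\mathrm{data}),\pi\big)\le\varepsilon. \tag{16}$$

*The number of arithmetic operations, random draws, and function evaluations is at most $(\det S)^{-2}$ times a fixed polynomial in $p$, $T$, $|D|$, $1+R$, and $1/\varepsilon$. In particular, it is polynomial when $S=I$.*

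*Proof.* It suffices to obtain (16) with $5\varepsilon$ in place of $\varepsilon$.

*Step 1: One run.* Consider a run at the value of $\zeta$ that generated the data, and condition on this value. Set

$$m=\lceil12T^3|D|/\varepsilon^3\rceil,\quad \eta=\frac{\varepsilon}{6mT},\quad k=\lceil C(Ln/\eta)^3\rceil,\quad \delta=\frac{\varepsilon}{30mTk}.$$

Each $\pi_t$ is the posterior for a history of length $t$, multiplied by a standard normal density for the later innovations. Since $1/\delta$ is polynomial, (15) permits us to apply Theorem 1 with accuracy $\delta^2$. By Pinsker's inequality, $\pi_t$ is at distance $\tau_t$ from a density satisfying (11), where $E\tau_t\le\delta$.

Let $p_t=\int w_t\,d\pi_{t-1}$. The likelihood is $\prod_tp_t$. Also, $p_t$ is the predictive probability of the observed choice, so $E(1/p_t)=|D|$.

Compare the sampler with an ideal one in which the move step returns fresh independent draws from $\pi_t$. In the ideal run, let $\Omega_t$ be the event $|\hat p_t/p_t-1|\le\varepsilon/(2T)$. The variance of $w_t$ under $\pi_{t-1}$ is at most $p_t$. By Chebyshev's inequality, all $\Omega_t$ hold except with probability $4T^3|D|/(\varepsilon^2m)\le\varepsilon/3$.

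On $\Omega_t$ the weights sum to at least $mp_t/2$. So the law of each resampled particle, restricted to $\Omega_t$, is dominated by $2\pi_t$. By Lemma 3, the actual and ideal runs can be coupled so that the probability of a first disagreement at a stage where $\Omega_t$ holds is at most

$$\sum_t2m(\eta+5kE\tau_t)\le2\varepsilon/3.$$

Let $X$ be the ratio of the estimate to the likelihood given $\zeta$. We have shown that $P(|X-1|>\varepsilon)\le\varepsilon$. Since $X\ge0$ and $EX=1$ by (6),

$$E|X-1|=2E(1-X)_+\le4\varepsilon. \tag{17}$$

*Step 2: Averaging over $\zeta$.* Let $W$ be the likelihood given $\zeta$ divided by $\mathcal L$, and let $\hat W=WX$. The ratio $W$ is the density of the joint law of $\zeta$ and the data with respect to the product of their marginals. The algorithm operates under the product law. Under that law, (17) reads $E|\hat W-W|\le4\varepsilon$.

The data depend on $\zeta$ only through $\xi_1$. By Jensen's inequality, $EW^2$ is at most the corresponding second moment for the pair $(\zeta,\xi_1)$. For a standard bivariate normal pair with correlation $\rho$, this moment is $1/(1-\rho^2)$. Diagonalizing $S$ gives $EW^2\le(\det S)^{-2}$.

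Given the data, $W$ has mean one. Hence $M=\lceil(\varepsilon\det S)^{-2}\rceil$ yields $E|\hat{\mathcal L}/\mathcal L-1|\le5\varepsilon$.

Finally, for $0\le g\le1$, identity (6) gives

$$\Big|E[g(\hat\xi)\mid\text{data}]-\int g\,d\pi\Big|\le E\big[\,|\hat{\mathcal L}/\mathcal L-1|\;\big|\;\text{data}\big].$$

This proves the second bound. □

The conditioning has to reduce the stakes only to an inverse logarithm of $T$, although the data may determine many coefficients with precision $T^{-1/2}$. This leads to a result with no smallness condition.

**Corollary 1.** *Fix $\beta<1$, $\bar\sigma<\infty$, and $s>1$. Suppose the data are generated by a model in which $y_t$ consists of $p$ independent normal random coefficients. Assume that the $j$th has standard deviation at most $\bar\sigma j^{-s}$ and that $|\phi_j|\le1$. Put $\Lambda=\log(pT|D|/\varepsilon)$. Then (16) is attained at a cost of $\exp\{O(\Lambda^{1/(s-1)})\}$ times a fixed polynomial in $p$, $T$, $|D|$, and $1/\varepsilon$. The implied constant depends only on $\beta$, $\bar\sigma$, and $s$. For $s\ge2$ the cost is polynomial.*

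*Proof.* For an integer $J$, let $S$ be diagonal with entries $\min\{1,(j/J)^s\}$. The remaining stakes are at most

$$\frac{\bar\sigma}{1-\beta}\sum_{j\ge1}\max(j,J)^{-s}\le\frac{\bar\sigma sJ^{1-s}}{(1-\beta)(s-1)}.$$

For some $J=O(\Lambda^{1/(s-1)})$, this bound is below one and satisfies (15). Also, $(\det S)^{-2}\le(J^J/J!)^{2s}\le e^{2sJ}$. □

### 3.5. Posterior Expectations and ANN Approximations

Estimation requires the likelihood at parameter values that did not generate the data. Theorem 2 gives no accuracy guarantee at those values. Unbiasedness turns out to be enough there.

Consider $N$ individuals who are independent given a common parameter $\theta\in[0,1]^{d_\theta}$, where $d_\theta$ is fixed. Assume that the prior can be sampled and that the densities of $x_1$ and of the observed transitions can be evaluated.

**Corollary 2.** *Suppose that one pair $(S,R)$ meets the conditions of Theorem 2, with $\varepsilon/N$ in place of $\varepsilon$, at every $\theta$. Suppose also that the laws of an individual history under $\theta$ and $\tilde\theta$ are within $\bar L\max_j|\theta_j-\tilde\theta_j|$ in total variation. Let $|g|\le1$ be a function that can be evaluated. Then $E[g(\theta)\mid\mathrm{data}]$ can be estimated with expected absolute error at most $16\varepsilon$, when $\theta$ is drawn from the prior and the data from the model. The cost is $(\det S)^{-2}$ times a polynomial in $N$, $p$, $T$, $|D|$, $1+R$, $1+\bar L$, and $1/\varepsilon$, whose degree depends on $d_\theta$.*

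*Proof.* Use importance sampling from the prior, with independent likelihood estimates for the individuals. Let $W$ be the panel likelihood divided by the marginal density of the data, and let $\hat W$ be its estimated version. The individual estimates are independent and unbiased, so their mean absolute relative errors at most add. As in Step 2 above, $E|\hat W-W|\le\varepsilon$ under the product law of $\theta$ and the data.

Partition the parameter space into $Q=\lceil N(1+\bar L)/\varepsilon\rceil^{d_\theta}$ cubes. Within a cube, the law of the panel varies by at most $\varepsilon$. Under the joint law, the cube containing $\theta$ has prior mass below $\varepsilon/Q$ with probability at most $\varepsilon$. The likelihood at $\theta$ exceeds twice its prior average over that cube with probability at most $2\varepsilon$. So $W\le2Q/\varepsilon$ with joint probability at least $1-3\varepsilon$.

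Take $\lceil2Q/\varepsilon^3\rceil$ draws from the prior, and split $W$ according to whether it exceeds $2Q/\varepsilon$. The bounded part contributes at most $\varepsilon$ to the expected error of the sample mean of $gW$. The other part contributes at most $6\varepsilon$. The sample mean of $g\hat W$ thus has expected error at most $8\varepsilon$, and the same holds for $g=1$.

The estimator is the ratio of these two means, with $0/0=0$. The unknown marginal density cancels. The ratio is bounded by one, so its error is at most the sum of the two errors. □

Now replace $F$ by an ANN whose error is at most $\delta$ at the points where the exact algorithm evaluates $F$. Let $\mathcal W$ be the operation count in Corollary 2. Each log choice probability changes by at most $2\delta$. The two algorithms can therefore be coupled to make the same random selections with probability $1-O(\mathcal WT\delta)$. On that event their likelihood estimates differ by a factor of at most $e^{2NT\delta}$. Thus $\delta=\varepsilon/(\mathcal WNT)$ keeps the error in Corollary 2 of order $\varepsilon$.

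Every evaluated $\xi$ is a sum of some of the at most $\mathcal W$ normal vectors drawn by the algorithm, each with covariance at most $I$. Except with probability $\varepsilon$, all of them satisfy $|\xi|\le\mathcal W\sqrt n/\varepsilon$. Uniform accuracy on the corresponding bounded set of values of $y$ is therefore enough. This is the mode of approximation considered by Norets (2012). I make no claim about the cost of training such a network.

## 4. HARD INSTANCES

### 4.1. A Model With Occasional Offers

Let $D=\{-1,1\}$, and let $y\sim N(0,I_p)$ be a vector of random coefficients. Time is divided into rounds of two periods. The model has parameters $b>0$, $q\in(0,1)$, and $\lambda\in(0,1]$.

In the first period of a round, the observed state consists of four fresh independent uniform indices $j_1,\dots,j_4\in\{1,\dots,p\}$. The agent chooses $d$. Apart from the logit shocks, both alternatives pay zero.

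In the second period, with probability $1-q$, both alternatives again pay zero. With probability $q$ the agent receives an offer. It is described by observed signs $\sigma_0,\dots,\sigma_4$, which are uniform subject to $\sigma_0\cdots\sigma_4=d$. Declining pays zero, and accepting pays

$$b\Big(1+\sigma_0+\lambda\sum_{i=1}^4\sigma_iy_{j_i}\Big).$$

The stakes are at most $4b\lambda\sqrt{2\log(2p)}/(1-\beta)$.

Choices do not affect later rounds, so the DP has a closed form solution. Put $\varphi(z)=\log(1+e^z)$ and $v=\lambda(y_{j_1},\dots,y_{j_4})$. The difference between the two values in the first period is

$$\Delta(v)=\frac{\beta q}{16}\sum_{\sigma\in\{-1,1\}^4}\sigma_1\sigma_2\sigma_3\sigma_4\,\{\varphi(2b+b\sigma'v)-\varphi(b\sigma'v)\}. \tag{18}$$

This is exactly a network with one hidden layer of 32 neurons. The first choice has probability $(1+d\psi(v))/2$, where $\psi=\tanh(\Delta/2)$. The function $\psi$ is odd in each of its four arguments. The difference in braces lies in $(0,2b)$ and the signs sum to zero, so $|\psi|\le qb/2$.

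### 4.2. Lower Bounds

Let $s$ be uniform on $\{-1,1\}^p$. A *noisy equation* consists of three independent uniform indices and a sign $e$ with conditional mean $\kappa s_{j_1}s_{j_2}s_{j_3}$. Equations are independent given $s$. In a *random equation*, $e$ is an independent fair sign.

**Assumption 1.** *There are $\kappa,\delta\in(0,1)$ such that no family of polynomial size circuits distinguishes $\lfloor p^{1+\delta}\rfloor$ noisy equations from as many random equations, with advantage $1/2$, for infinitely many $p$.*

This is a form of the sparse noisy parity conjecture; see Feige (2002), Alekhnovich (2003), and Applebaum et al. (2010). It is unproved. Known polynomial time methods need about $p^{3/2}$ equations.

**Theorem 3.** *Suppose Assumption 1 holds, and fix $\beta\in(0,1)$. There are constants $b$, $q$, and $K$ with the following property. In each setting below, no randomized algorithm attains even one of the two bounds in (16), for all $p$, $\varepsilon$, and the indicated sample sizes, in time polynomial in $p$ and $1/\varepsilon$.*

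*(a) Random coefficients: $\lambda=1$, and one agent is observed for $T\le2Kp$ periods. The data are generated by the model. The stakes are $O(\sqrt{\log p})$.*

*(b) A common state: $\lambda=p^{-\delta/16}$, and up to $p^{1+\delta}$ agents share the same $y$. Each is observed in the first period only.*

*(c) Mistaken beliefs: $\lambda=p^{-\delta/16}$, and one agent is observed for $T\le p^{1+\delta}$ periods. The agent behaves according to (18), but offers never arrive in the data.*

In (b), the sum in (3) runs over agents.

*Proof.* I show that an algorithm satisfying either bound would predict first period choices, and that such predictions would contradict Assumption 1.

Set $b=\kappa^2/q$, so that $|\psi|\le\kappa^2/2$. Let $N$ be the number of rounds, or of agents in (b). Take $N=Kp$ in (a), and $N=\lfloor p^{1+\delta}/4\rfloor$ otherwise. I first choose the integer $K$ large and then $q$ small. "With high probability" means with probability tending to one as $p\to\infty$.

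*Step 1: Strength of the signal.* As $q\to0$, $\Delta$ converges uniformly to the function obtained by replacing $\varphi(z)$ with $\max(z,0)$ in (18). That function is continuous and does not depend on $q$. It equals $\beta\kappa^2/8$ at $v=(\frac12,\frac12,\frac12,\frac12)$. Hence $\psi$ is bounded away from zero near this point, uniformly over small $q$.

For fixed $q$, smoothness and oddness give

$$\psi(v)=v_1v_2v_3v_4\,\Big\{\tfrac12\beta qb^4\big(\varphi^{(4)}(2b)-\varphi^{(4)}(0)\big)+o(1)\Big\}\quad\text{as }v\to0.$$

The leading coefficient is positive, because $\varphi^{(4)}=\varphi''(1-6\varphi'')$ has its unique minimum at zero.

With high probability, a fixed positive fraction of the coordinates of $y$ lies near $1/2$. The average of $\psi^2$ over the indices is then at least $\chi=c_0\lambda^8$ for a constant $c_0>0$. In (a), $c_0$ does not depend on $K$ or on small $q$.

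*Step 2: The exact posterior predicts choices.* Let $d_i$ be the first choice in round $i$, and let $\psi_i(y)$ be the corresponding value of $\psi$. Define

$$\bar\ell(y)=\sum_{i=1}^N\log(1+d_i\psi_i(y))+\sum_{\text{offers}}\log P(\text{response}\mid y).$$

This differs from the log likelihood by a constant.

At the true $y$, we have $E[(1+d_i\psi_i)^{-1/2}\mid\psi_i]\le1-\psi_i^2/8$. By Markov's inequality, the first sum is at least $N\chi/8$ with high probability. With high probability there are at most $2qN$ offers. The reciprocal probability of each response has conditional mean two, so the second sum is at least $-2qN$ with high probability. Also, $|y|^2\le2p$ with high probability.

When there are at most $2qN$ offers, $\bar\ell$ is $16N$-Lipschitz in the maximum norm. The cube with center $y$ and half-width $p/N$ has normal probability at least $e^{-|y|^2/2}(cp/N)^p$. Integrating over this cube gives

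$$\log\int e^{\bar\ell}\,d\gamma\ge N\chi/8-2qN-p\log(N/p)-Cp\ge N\chi/16. \tag{19}$$

In (a), the last inequality holds for large $K$ and small $q$. In (b) and (c), the term $2qN$ is absent and $N\chi$ has order $p^{1+\delta/2}$.

Let $\bar\psi_i$ be the posterior mean of $\psi_i(y)$ given everything observed before $d_i$. The integral in (19) is the product of the factors $1+d_i\bar\psi_i$ and of the predictive probabilities of the responses. Since $\log(1+z)\le z$, with high probability

$$\sum_id_i\bar\psi_i\ge N\chi/16.$$

Suppose an algorithm attains one of the bounds in (16), and use it with $\varepsilon=N^{-3}$. It yields predictions $\hat\psi_i\in[-1,1]$ that use only data preceding $d_i$, as follows.

- If the algorithm samples the posterior, evaluate $\psi_i$ at its draw. By coupling and Hoeffding's inequality, $\sum_id_i(\hat\psi_i-\bar\psi_i)=O(\sqrt{N\log N})$ with high probability.
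- If it estimates likelihoods, apply it to the two histories that end with $d_i=1$ and $d_i=-1$. Take the difference of the estimates divided by their sum, truncated to $[-1,1]$, or zero if the sum vanishes. Each ending has conditional probability at least $1/4$. So with high probability all $2N$ estimates have relative error at most $1/N$, and $\hat\psi_i-\bar\psi_i=O(1/N)$.

In either case, with high probability,

$$\sum_id_i\hat\psi_i\ge N\chi/32. \tag{20}$$

*Step 3: Isolating the offers.* Responses to offers reveal information that parity equations cannot simulate. I confine this information to a small set of coordinates.

In (a), draw all the indices and all the dates of offers. Mark the rounds with offers, and let $J$ be the set of their indices. As long as an unmarked round has at least two of its four entries in $J$, mark it and add its indices to $J$.

Let $r=2\lceil8qN\rceil$, and suppose there are at most $2qN$ offers. If $r$ additional rounds are marked, the $4r$ entries of the first $r$ of them take at most $8qN+2r\le5r/2$ distinct values. At least $3r/2$ entries must then repeat an earlier entry. The probability that some $r$ rounds have this property is at most

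$$\binom Nr2^{4r}(4r/p)^{3r/2}\le\big(128eK\sqrt{r/p}\big)^r.$$

This tends to zero for small $q$. So with high probability at most $19qN$ rounds are marked and $|J|\le p/2$. Decrease $q$ further so that $19q<\chi/64$. In (b) and (c), no round is marked and $J$ is empty.

Retain the dates of offers, the marked rounds, and the positions and values of all entries in $J$. Given this information, the remaining entries are independent and uniform on the complement $J^c$. Indeed, replacing them by other elements of $J^c$ does not change the marking. Each unmarked round has three or four such entries.

*Step 4: The reduction.* Take $3N+p$ equations on the coordinates $J^c$, and keep $N$ of them. Pair the others by equal first indices, which gives at least $N$ pairs. Multiplying the signs in a pair produces an equation with four independent uniform indices. For noisy input, its coefficient is $\kappa^2$ instead of $\kappa$.

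Draw $\tilde y_j$ standard normal for $j\in J$, and as the absolute value of a standard normal for $j\notin J$. Simulate the marked rounds from the model, which requires only the coordinates in $J$.

For each unmarked round, take an unused equation of the appropriate length and fill the missing entries with its indices. Let $e$ be its sign, and let $\kappa'\in\{\kappa,\kappa^2\}$ be the coefficient for that length. Draw $d_i\in\{-1,1\}$ with conditional mean

$$e\,\psi_i(\tilde y)/\kappa'.$$

This is possible because $|\psi|\le\kappa^2/2$. The second choice in the round, if observed, is a fair sign.

Suppose the equations are noisy. Put $y_j=\tilde y_j$ on $J$ and $y_j=s_j\tilde y_j$ on $J^c$. Then $y$ is standard normal. Since $\psi$ is odd in each argument, $d_i$ has conditional mean $\psi_i(y)$. The simulated data thus have exactly the required law, and (20) holds with high probability.

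Suppose instead that the equations are random. Then the first choices in unmarked rounds are independent fair signs. They are also independent of the indices and of the marked rounds. Whatever the algorithm does on such data, Azuma's inequality shows that with high probability

$$\sum_id_i\hat\psi_i\le N\chi/64+O(\sqrt{N\log N})<N\chi/32 .$$

Testing (20) therefore distinguishes the two inputs with advantage tending to one. Some outcome of Step 3 with $|J|\le p/2$ preserves this advantage, and it can be built into a circuit. For large $p$, the number of equations used is at most $|J^c|^{1+\delta}$. Carrying out the simulation with polynomially many bits changes the probabilities negligibly. This contradicts Assumption 1. □

In summary, presolving the DP does not by itself make a DDCM tractable, if Assumption 1 holds. Fix $\beta>0$, and let $T$, $|D|$, and $1/\varepsilon$ be polynomial in $p$. On data from the model, integration takes polynomial time when the stakes are a small multiple of $1/\log p$, and it can be intractable when they are of order $\sqrt{\log p}$. Part (c) of Theorem 3 shows that the positive result depends on rational expectations and does not follow from small stakes alone.

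Several questions remain open. I have not closed the logarithmic gap or shown that the dependence on $1-\beta$ in (15) is sharp. The positive results do not cover large serially correlated components or shocks other than logit. They concern the sampler of Section 2.2 rather than the Gibbs sampler of Norets (2012), and the degrees of the polynomials have not been optimized.

## REFERENCES

Alekhnovich, M. (2003). More on average case vs approximation complexity. *Proceedings of the 44th IEEE Symposium on Foundations of Computer Science* 298–307.

Andrieu, C., Lee, A., Power, S., Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Annals of Applied Probability* 34:4022–4071.

Applebaum, B., Barak, B., Wigderson, A. (2010). Public-key cryptography from different assumptions. *Proceedings of the 42nd ACM Symposium on Theory of Computing* 171–180.

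Ascolani, F., Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Annals of Statistics* 52:869–894.

Bakry, D., Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX* 177–206.

Bandeira, A. S., Maillard, A., Nickl, R., Wang, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Philosophical Transactions of the Royal Society A* 381.

Belloni, A., Chernozhukov, V. (2009). On the computational complexity of MCMC-based estimators in large samples. *Annals of Statistics* 37:2011–2055.

Bercu, B., Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability* 18:1848–1869.

Blevins, J. R. (2016). Sequential Monte Carlo methods for estimating dynamic microeconomic models. *Journal of Applied Econometrics* 31:773–804.

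Bobkov, S. G., Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis* 10:1028–1052.

Chen, E., Kasahara, H., Shimotsu, K. (2026). Sequential estimation of dynamic discrete choice models with unobserved heterogeneity. arXiv:2604.26205.

Chopin, N. (2002). A sequential particle filter method for static models. *Biometrika* 89:539–551.

El Alaoui, A., Montanari, A., Sellke, M. (2022). Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science*.

Erdem, T., Keane, M. (1996). Decision-making under uncertainty: capturing dynamic brand choice processes in turbulent consumer goods markets. *Marketing Science* 15:1–20.

Feige, U. (2002). Relations between average case complexity and approximation complexity. *Proceedings of the 34th ACM Symposium on Theory of Computing* 534–543.

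Gilks, W. R., Berzuini, C. (2001). Following a moving target: Monte Carlo inference for dynamic Bayesian models. *Journal of the Royal Statistical Society B* 63:127–146.

Imai, S., Jain, N., Ching, A. (2009). Bayesian estimation of dynamic discrete choice models. *Econometrica* 77:1865–1899.

Keane, M., Wolpin, K. (1997). The career decisions of young men. *Journal of Political Economy* 105:473–522.

Ma, Y.-A., Chen, Y., Jin, C., Flammarion, N., Jordan, M. I. (2019). Sampling can be faster than optimization. *Proceedings of the National Academy of Sciences* 116:20881–20885.

Nickl, R., Wang, S. (2024). On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *Journal of the European Mathematical Society* 26:1031–1112.

Norets, A. (2009). Inference in dynamic discrete choice models with serially correlated unobserved state variables. *Econometrica* 77:1665–1682.

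Norets, A. (2012). Estimation of dynamic discrete choice models using artificial neural network approximations. *Econometric Reviews* 31:84–106.

Oguz, E., Bray, R. L. (2026). Training neural networks embedded in dynamic discrete choice models. arXiv:2604.09736.

Pajor, A., Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the American Mathematical Society* 97:637–642.

Rawat, P., Rust, J. (2026). Dynamic discrete choice and inverse reinforcement learning: inferring preferences and beliefs from human behavior. arXiv:2608.24362.

Reich, G. (2018). Divide and conquer: recursive likelihood function integration for hidden Markov models with continuous latent variables. *Operations Research* 66:1457–1470.

Rust, J. (1987). Optimal replacement of GMC bus engines: an empirical model of Harold Zurcher. *Econometrica* 55:999–1033.

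Srebro, N., Sridharan, K., Tewari, A. (2010). Smoothness, low noise and fast rates. *Advances in Neural Information Processing Systems* 23.

Zeng, S., Li, C., Garcia, A., Hong, M. (2022). Maximum-likelihood inverse reinforcement learning with finite-time guarantees. *Advances in Neural Information Processing Systems* 35.

Ziebart, B. D., Bagnell, J. A., Dey, A. K. (2010). Modeling interaction via the principle of maximum causal entropy. *Proceedings of the 27th International Conference on Machine Learning*.
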